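\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact System Identification from a Nearly Minimal Number of Clean Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the exact identification of a linear discrete-time system from one trajectory on which almost every transition is attacked. Existing guarantees for a corrupt majority assume a stable system and random attack times, and they need at least about $\sqrt{nT}$ clean transitions, where $n$ is the state dimension and $T$ is the horizon. We give a polynomial-time estimator that, for isotropic attack directions, needs a number of clean transitions that is linear in the dimension up to logarithmic factors. The attacker may choose the times and the sizes of its attacks adaptively and without limit. No stability is assumed, and the conditioning of the clean data enters only through a logarithm. When attacks occur independently with probability $p$, the required horizon is $n/(p(1-p))$ up to logarithms. This is optimal, whereas the sum-of-norms estimator needs $n/(1-p)^2$. We then determine the cost of corruption for general zero-mean directions. If $\beta<1$ bounds the eigenvalues of their covariance, the required number of clean transitions grows with $T$ with exponent exactly $\max\{0,1-1/(2\beta)\}$. Our estimator attains this exponent, and no estimator, efficient or not, has a smaller one.
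\end{abstract}

\section{Introduction}

Learning a linear system from a single trajectory is a basic step in adaptive control and reinforcement learning. When the system is exposed to faults or attacks, some transitions carry large disturbances at times that the operator does not know, and least squares no longer returns the true model. If the other transitions are exact, about $n$ of them contain enough equations to determine an autonomous system with $n$ states. The difficulty is to find them.

Feng and Lavaei \cite{feng} analyzed the estimator that minimizes the sum of the norms of the residuals. Yalcin, Zhang, Lavaei, and Arcak \cite{yalcin} showed that it can succeed even when most of the data are corrupt. In their model, the system is stable, an attack occurs independently at each time with probability $p<1$, its direction is uniform on the sphere, and its length is sub-Gaussian and may depend on the past. Their horizon scales as $n^2/(1-p)^2$. The analysis was extended to nonlinear systems in \cite{zhang}. Kim and Lavaei \cite{kim} obtained the horizon $n/(p(1-p)^2)$ for the $\ell_1$ estimator under a weaker sign-balance condition, which is the best bound known to us for $p>1/2$. They later considered noise together with attacks \cite{kim2,kim3}. A horizon $T\ge n/(1-p)^2$ contains at least about $\sqrt{nT}$ clean transitions. Thus, these guarantees need more clean data as the amount of corrupt data grows. We ask whether this is a property of the problem or of the estimator.

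The literature on independent samples points in both directions. For a scalar response with oblivious outliers, the Huber estimator needs the inverse square of the clean fraction \cite{dorsi}, and statistical query lower bounds suggest that efficient algorithms cannot avoid it \cite{dgklp}. For symmetric unimodal noise, a nonconvex method does better, but the number of good samples still grows as a power of the sample size \cite{cs}. In contrast, the mean of independent spherical Gaussian vectors with unknown variances can be estimated almost as well as if the variances were known. This was proved in logarithmic dimension in \cite{cdkl} and in dimension two by Compton and Valiant \cite{cv}. Their result is the closest precedent for the phenomenon studied here, but it involves neither regressors nor an adaptive attacker. Robust regression with adaptive regressors was studied in \cite{ckmy} for a minority of corruptions at random times.

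\textbf{Contributions:} We consider $x_{t+1}=\bar Ax_t+\bar Bu_t+\bar d_t$ with $n$ states and $m$ inputs. The attacker knows the system and sees the whole past and the current input. It decides when to attack and how strongly. Only the distribution of the attack direction is restricted.

\textbf{i)} For isotropic directions and $n\ge4$, a polynomial-time estimator returns $(\bar A,\bar B)$ exactly once every direction is excited by about $(n+m)\log((n+m)\kappa)$ clean transitions, where $\kappa$ measures their conditioning (Theorem \ref{thm:main}). The number of attacks has no effect on the order of this bound until it is exponential in $n$. Theorems \ref{thm:aut} and \ref{thm:input} verify the excitation condition for attack times chosen by the attacker.

\textbf{ii)} In the model of \cite{yalcin}, the horizon $n/(p(1-p))$ suffices up to logarithms, and the stability margin enters only through a logarithm (Corollary \ref{cor:bern}). Every estimator needs a horizon of this order, and the sum-of-norms estimator needs $n/(1-p)^2$ (Proposition \ref{prop:lower}).

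\textbf{iii)} For zero-mean directions with covariance at most $\beta I$, where $\beta<1$, the required number of clean transitions is
\[ T^{\max\{0,\,1-1/(2\beta)\}+o(1)} \]
in fixed dimension (Theorems \ref{thm:main} and \ref{thm:lower}). For independent attack times, this corresponds to the horizon $(1-p)^{-\max\{1,2\beta\}+o(1)}$. The exponent $2$ in the earlier bounds is therefore necessary only in the limit $\beta\to1$, where the attacks may be confined to a line.

Several ingredients are classical. The estimator is a recursive robust update in the spirit of \cite{poljak}, with the weights used for logarithmic and $\ell_p$ losses \cite{cwb,ddfg}. Its analysis uses the quadratic potential of Lai and Wei \cite{laiwei}, a volumetric count of updates as in ellipsoid methods \cite{clp}, and superharmonic functions, whose role in estimation goes back to Stein \cite{stein}. We reuse one trajectory many times by randomizing each restart, an idea taken from adaptive data analysis \cite{dwork}.

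Section II collects standard facts. Section III presents the model, the estimator, and the general recovery theorem. Section IV treats autonomous systems. Section V treats systems with inputs and establishes the sharp exponent. All proofs are in the Appendix.

\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $c$ denote positive constants whose values may change between occurrences. They are universal under Assumption \ref{asp:iso}, and they may depend on the parameters $k$ and $\beta$ under Assumption \ref{asp:beta}. Throughout, $n\ge2$, $T\ge n+m$, and $\delta\in(0,1/2]$. Running time counts exact operations on real numbers, including powers and rounding to a power of two. We use the following standard facts; see \cite{vershynin} for background.

\begin{lemma}\label{lem:facts}
Let $f$ be uniform on the unit sphere of $\bR^n$, $n\ge3$, and let $v$ be a unit vector.
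\begin{enumerate}
\item[(i)] The variable $\ip vf$ has a symmetric unimodal density bounded by $\sqrt n$, and $\bE\exp(s\ip vf)\le\exp(s^2/(2n))$.
\item[(ii)] A matrix whose $N$ columns are independent copies of $f$ has expected squared norm at most $C(1+N/n)$.
\item[(iii)] If $\Psi$ is smooth and $\Delta\Psi\le0$ on $\bR^n$, then $\bE\Psi(x+f)\le\Psi(x)$.
\item[(iv)] For $\kappa\ge1$, the unit sphere of $\bR^q$ has a $1/\kappa$-net with at most $(3\kappa)^q$ points.
\end{enumerate}
\end{lemma}

We also use the Paley--Zygmund inequality $\bP(Z\ge\bE Z/2)\ge(\bE Z)^2/(4\bE Z^2)$ for $Z\ge0$, and Chernoff's bound in the following form. If each of $N$ successive events has conditional probability at least $\pi$ given the earlier ones, then more than $N\pi/2$ of them occur with probability at least $1-\exp(-N\pi/8)$.

\section{Problem Formulation}

Let $q=n+m$, $z_t=(x_t,u_t)\in\bR^q$, and $\bar\Theta=[\bar A\ \bar B]$, so that
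\[ x_{t+1}=\bar\Theta z_t+\bar d_t,\qquad t=0,\dots,T-1. \]
Let $(\calF_t)$ be any filtration such that $z_t$ is $\calF_t$-measurable and $\bar d_t$ is $\calF_{t+1}$-measurable. Time $t$ is \emph{clean} if $\bar d_t=0$. We set $f_t=\bar d_t/\|\bar d_t\|$ at attack times and $f_t=0$ at clean times. Some restriction on the attacks is unavoidable when they form a majority, since the choice $\bar d_t=(\Theta-\bar\Theta)z_t$ imitates another system $\Theta$. We consider two restrictions.

\begin{assumption}[Isotropic Directions]\label{asp:iso}
The law of $\bar d_t$ given $\calF_t$ is invariant under orthogonal maps.
\end{assumption}

\begin{assumption}[$\beta$-spread Directions]\label{asp:beta}
The law of $\bar d_t$ given $\calF_t$ satisfies, for every $r>0$,
\begin{equation}\label{eq:beta}
\begin{aligned}
\bE\big[f_t\one\{\|\bar d_t\|\le r\}\big]&=0,\\
\bE\big[f_tf_t^\top\one\{\|\bar d_t\|\le r\}\big]&\preceq\beta\,\bP(0<\|\bar d_t\|\le r)\,I.
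\end{aligned}
\end{equation}
\end{assumption}

Assumption \ref{asp:iso} keeps only the directional part of the stealth assumption in \cite{yalcin}. The attack probability may be any function of the past, including $0$ and $1$, and the lengths need no moments and no lower bound. It implies Assumption \ref{asp:beta} with $\beta=1/n$. Assumption \ref{asp:beta} also allows discrete and history-dependent directions, so that a false model may fit more transitions exactly than the true model does.

Exact recovery requires the clean regressors to span $\bR^q$. We quantify this as follows.

\begin{definition}[Clean Excitation]
Let $\kappa\ge1$. The trajectory is $(M,\kappa)$-exciting if, for every unit vector $v\in\bR^q$, more than $M$ clean times satisfy $|\ip v{z_t}|\ge\|z_t\|/\kappa>0$.
\end{definition}

The estimator works with the normalized data
\[ (\phi_t,y_t,d_t)=(z_t,x_{t+1},\bar d_t)/\|z_t\|, \]
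all set to zero if $z_t=0$. Then $y_t=\bar\Theta\phi_t+d_t$, and $d_t$ inherits either assumption from $\bar d_t$. The basic step is one recursive pass through the data.

\smallskip
\noindent\textbf{Algorithm 1 (One Pass).} The inputs are a matrix $\Theta_0$ and numbers $R\ge3\epsilon>0$. Set $P_0=R^2I$. For $t=0,\dots,T-1$, compute
\[ r_t=y_t-\Theta_t\phi_t,\qquad s_t=(\phi_t^\top P_t\phi_t)^{1/2}. \]
Call $t$ \emph{active} if $s_t>\epsilon$. At an active time, set
\[ g_t=\Big(1+\frac{\|r_t\|^2}{\gamma s_t^2}\Big)^{-k/2},\qquad w_t=\frac{\theta g_t}{s_t^2}, \]
and otherwise set $g_t=w_t=0$. Update
\[ \Theta_{t+1}=\Theta_t+w_tr_t\phi_t^\top P_t,\quad P_{t+1}^{-1}=P_t^{-1}+aw_t\phi_t\phi_t^\top. \]
The output is $\Theta_T$.
\smallskip

Let $\Lambda=q\log(R/\epsilon)$, and let $L\ge1$ be a confidence parameter. Under Assumption \ref{asp:iso}, we use
\begin{equation}\label{eq:tuneI}
k=2,\quad a=\frac16,\quad\gamma=\frac1\Lambda,\quad\theta=\frac{c_*n}{n+L}.
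\end{equation}
Under Assumption \ref{asp:beta}, we fix $k\in(1,2]$ with $k\beta<1$ and use
\begin{equation}\label{eq:tuneII}
a=\frac{1-k\beta}3,\quad\gamma=\gamma_0,\quad\theta=\frac{c_*}{\Lambda^{k-1}L^{k/2}T^{1-k/2}}.
\end{equation}
Here $\gamma_0\ge1$ is a large constant and $c_*$ is a small constant, both fixed in the Appendix.

The following calculation motivates the weights. For $k=2$, the update follows the gradient of a smoothed version of $\log\|r\|$. At an attack of length $\ell$ and direction $f$, this loss has squared gradient norm $\ell^{-2}$ and Hessian $(I-2ff^\top)\ell^{-2}$. If $\beta<1/2$, an attack therefore supplies, on average, curvature in proportion to the noise that it adds. For the loss $\|r\|$, a long attack adds a unit of noise and almost no curvature.

One pass gives only an approximation. Thresholding its residuals does not isolate the clean times, since there may be attacks at every smaller scale. We therefore restart on the same data and skip the scales that contain no attack.

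\smallskip
\noindent\textbf{Algorithm 2 (Exact Recovery).} The inputs are $\kappa$ and $\delta$. Start with $\Theta=0$ and $\rho=\infty$, and repeat the following round at most $1+T\lceil\log_2(4\kappa\sqrt T)\rceil$ times.
\begin{enumerate}
\item Let $J=\{t:\|y_t-\Theta\phi_t\|\le\rho\}$. Compute a least-squares fit $\Theta_J$ of $(\phi_t,y_t)_{t\in J}$, and let $\vartheta^2$ be its sum of squared residuals. If $\vartheta=0$, return $\Theta_J$.
\item If $\kappa\vartheta\le\rho$, replace $\Theta$ by $\Theta_J$ and $\rho$ by the smallest integer power of two that is at least $\kappa\vartheta$.
\item Draw a fresh matrix $U$ uniformly from $[-nq\rho,nq\rho]^{n\times q}$. Replace $\Theta$ by the output of Algorithm 1 on all the data, with $\Theta_0=\Theta+U$, $R=4(nq)^{3/2}\rho$, and $\epsilon=\rho/(2\kappa)$. Halve $\rho$.
\end{enumerate}
Every pass uses the same values
\[ \Lambda=q\log\big(8\kappa(nq)^{3/2}\big),\qquad L=\log(T\Lambda/\delta). \]

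\begin{theorem}\label{thm:main}
Consider either of the following cases.
\begin{enumerate}
\item[(a)] Assumption \ref{asp:iso} holds, $n\ge4$, the tuning is \eqref{eq:tuneI}, and
\[ M=C\Lambda\,(1+L/n). \]
\item[(b)] Assumption \ref{asp:beta} holds, $k\in(1,2]$, $k\beta<1$, the tuning is \eqref{eq:tuneII}, and
\[ M=C\Lambda^kL^{k/2}\,T^{1-k/2}. \]
\end{enumerate}
For every $\bar\Theta$, the probability that the trajectory is $(M,\kappa)$-exciting and Algorithm 2 does not return $\bar\Theta$ is at most $\delta$. The algorithm uses $O(T^2q^2\log(\kappa T))$ operations.
\end{theorem}

No estimator can in general succeed with fewer than $q$ clean transitions. In case (a), $M=O(q\log(q\kappa))$ as long as $L\le n$, which allows exponentially many attacks. In case (b) with $\beta<1/2$, we may take $k=2$, and the horizon again enters only through $L$. This includes isotropic attacks with $n=3$. The proof uses only that $z_t$ is $\calF_t$-measurable, so the recovery guarantee also holds when $z_t$ is a vector of known nonlinear features.

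A single pass is informative even if no transition is exactly clean, for example when isotropic Gaussian noise is added to the attacks.

\begin{proposition}\label{prop:noise}
Suppose that Assumption \ref{asp:iso} holds and $n\ge4$. Run Algorithm 1 with the tuning \eqref{eq:tuneI}, $L=\log(2/\delta)$, and a fixed $\Theta_0$ such that $\|\Theta_0-\bar\Theta\|_F\le R/2$. Let $M=C\Lambda(1+L/n)$. With probability at least $1-\delta$, there is a set $\mathcal E$ of at most $M$ times such that, for all $t\le T$,
\[ \sum_{i<t,\ i\notin\mathcal E}\frac{\|(\Theta_t-\bar\Theta)\phi_i\|^2}{\|d_i\|^2+t\epsilon^2}\le M. \]
\end{proposition}

For comparison, suppose that the regressors and lengths are deterministic and that an oracle reveals every $\|d_i\|$. For weighted least squares, the corresponding sum over all times, with $\epsilon=0$, has mean $q$. Thus, apart from $M$ exceptional times and logarithmic factors, one rank-one update per sample matches this oracle.

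\section{Autonomous Systems}

In this section, $m=0$ and the attacks themselves excite the system. Given $K\ge1$, call $t\ge1$ \emph{informative} if
\[ \bar d_t=0\quad\text{and}\quad0<\|x_t\|\le K\|\bar d_{t-1}\|. \]
In words, a clean transition follows an attack that is not negligible relative to the state. The next theorem shows that it is enough to count such times, wherever the attacker places them.

\begin{theorem}\label{thm:aut}
Let $n\ge4$, let $\bar A$ be arbitrary, and suppose that Assumption \ref{asp:iso} holds. Set $H=\log(nKT)$, and run Algorithm 2 with the tuning \eqref{eq:tuneI} and $\kappa=16nK^2T^2$. Outside an event of probability $2\delta$, it returns $\bar A$ whenever the number of informative times is at least
\[ CH\big[n+\log(TH/\delta)\big]. \]
\end{theorem}

We now specialize to the probabilistic attack model of \cite{yalcin}. There, $x_0=0$, and an attack occurs at time $t$ with probability $p$, independently of $\calF_t$. It equals $\ell_tf_t$, where, given $\calF_t$, the direction is uniform and independent of $\ell_t$. The signed length $\ell_t$ has mean zero, sub-Gaussian parameter $\sigma$, and variance at least $c_0^2\sigma^2$.

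\begin{corollary}\label{cor:bern}
Consider this model with $n\ge4$. Let $\Gamma\ge\sum_{j<T}\|\bar A^j\|^2$ and $H=\log(nT\Gamma/(c_0\delta))$. If
\[ T\ge\frac{CH\,[n+\log(TH/\delta)]}{c_0^4\,p(1-p)}, \]
then the estimator of Theorem \ref{thm:aut} with $K=\sqrt{2\Gamma T/\delta}/c_0$ returns $\bar A$ with probability at least $1-4\delta$.
\end{corollary}

The bounds in \cite{yalcin,kim} are polynomial in the inverse stability margin. Corollary \ref{cor:bern} depends only on $\log\Gamma$, so it also covers marginally stable systems, for which $\Gamma$ is polynomial in $T$. The following proposition shows that the rate is optimal up to logarithms, and that a sharper analysis of the convex estimator could not have produced it.

\begin{proposition}\label{prop:lower}
Consider the same model with $n\ge4$.
\begin{enumerate}
\item[(a)] Let the attacks have the law $N(0,I/n)$. For every estimator, there is a matrix $\bar A$ with $\|\bar A\|\le1/2$ that it recovers exactly with probability at most $p(1-p)T/(n-1)$.
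\item[(b)] Let $\bar A=0$, and let the attacks have length one. If $1-p\le c$ and $T\le cn/(1-p)^2$, then, with probability at least $1/400$, $\bar A$ does not minimize $\sum_t\|x_{t+1}-Ax_t\|$.
\end{enumerate}
\end{proposition}

\section{Systems with Input Sequence}

With an exploratory input, the attacks are no longer needed for excitation. Let $m\ge1$ and $u_t=Fx_t+\omega_t$, where $F$ is a fixed gain and $\omega_t\sim N(0,\xi^2I)$ is independent of $(\calF_{t-1},\bar d_{t-1})$. The attacker sees $\omega_t$ before choosing the law of $\bar d_t$. Write $A_F=\bar A+\bar BF$. If $(\bar A,\bar B)$ is controllable, there are $1\le\nu\le n$ and $\chi\in(0,1]$ such that
\begin{equation}\label{eq:ctrl}
\sum_{j<\nu}A_F^j\bar B\bar B^\top(A_F^j)^\top\succeq\chi^2I.
\end{equation}

\begin{theorem}\label{thm:input}
Let $n\ge4$, and suppose that Assumption \ref{asp:iso} and \eqref{eq:ctrl} hold. Given $K\ge1$, set
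\begin{align*}
\kappa_0&=8\cdot16^\nu T^2K(2+\|F\|)\sqrt{\nu+1}/\chi,\\
H&=\nu+\log\big(qKT(2+\|F\|)/\chi\big).
\end{align*}
Run Algorithm 2 with the tuning \eqref{eq:tuneI} and $\kappa=\kappa_0^2$. Outside an event of probability $2\delta$, it returns $(\bar A,\bar B)$ whenever the number of clean times with $\|z_t\|\le K\xi$ is at least
\[ CqH\big[1+n^{-1}\log(TqH/\delta)\big]. \]
\end{theorem}

Hence, as long as the states remain polynomially bounded in $T$, an isotropic attacker can prevent exact recovery only by corrupting all but polylogarithmically many transitions.

We next turn to general directions. It is convenient to express the excitation as a rate. Suppose that, for every unit vector $v$ and $1\le t<T$,
\begin{equation}\label{eq:rate}
\bP\big(\bar d_t=0,\ |\ip v{z_t}|\ge2\|z_t\|/\kappa>0\,\big|\,\calF_{t-1}\big)\ge\pi.
\end{equation}
For independent attack times and regressors that satisfy a small-ball condition, $\pi$ is proportional to $1-p$.

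\begin{corollary}\label{cor:beta}
In case (b) of Theorem \ref{thm:main}, suppose that \eqref{eq:rate} holds. If $T\ge C\Lambda^2L\,\pi^{-2/k}$, then Algorithm 2 returns $(\bar A,\bar B)$ with probability at least $1-2\delta$.
\end{corollary}

If $\beta<1/2$, we take $k=2$. If $1/2\le\beta<1$, any $k\in(1,1/\beta)$ is allowed. The next theorem shows that no estimator can go beyond $k=1/\beta$, even against attacks that ignore the past.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\beta\in(1/2,1]$, and $k\in(1/\beta,2)$. Consider the two systems with $x_0=0$, $u_t\equiv1$, $\bar A=0$, and
\[ \bar B=0\qquad\text{or}\qquad\bar B=(1,0,\dots,0)^\top. \]
For every sufficiently large $T$, there are independent and identically distributed attacks satisfying Assumption \ref{asp:beta} with the following properties. Both systems satisfy \eqref{eq:rate} with $\kappa=T$ and $\pi=cT^{-k/2}$. Their trajectories are $(\pi T/8,T)$-exciting with probability tending to one. Nevertheless, every estimator fails on one of the two systems with probability at least $3/8$.
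\end{theorem}

Fix the dimensions and $\beta<1$, and let $\kappa$ be polynomial in $T$. By Theorems \ref{thm:main} and \ref{thm:lower}, the infimum of the exponents $\zeta\ge0$ for which $(T^\zeta,\kappa)$-excitation guarantees exact recovery is
\[ \max\Big\{0,\ 1-\frac1{2\beta}\Big\}. \]
In the lower bound, the attacks mimic a long row of shifted copies of the true system. Just enough transverse attacks are added to satisfy \eqref{eq:beta}. The resulting law behaves like a lattice of fractional dimension $k$. Lattice-valued noise was also used for the scalar lower bound in \cite{dgklp}.

\section{Discussion and Conclusion}

We showed that the cost of corrupt data in exact system identification is governed by how many directions the attacks spread over. If the effective dimension $1/\beta$ exceeds two, the number of attacks matters only logarithmically, even when their times and sizes are chosen adaptively. For isotropic attacks, a nearly minimal number of clean transitions suffices in polynomial time. Below dimension two, a power of the horizon is unavoidable, and we found its exponent.

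The results have several limitations. We do not claim that the logarithmic factors, or the power of the dimension in Theorem \ref{thm:main}(b), are optimal. The estimator needs an upper bound on $\kappa$, although a very loose one is enough. For an explosive system with bounded attacks and inputs, $\log\kappa$ can grow linearly in $T$, and the bounds then become vacuous. Finally, the constants were not optimized, and we report no numerical experiments.

\section*{Appendix}

\subsection{Proofs for Results in Main Part}

\subsubsection{Proof of Theorem \ref{thm:main}}

In case (b), we may assume that $T\ge L$, since otherwise $M>T$ and no trajectory is exciting. For a run of Algorithm 1, define
\begin{gather*}
E_t=\bar\Theta-\Theta_t,\qquad e_t=E_t\phi_t,\qquad\Phi_t=\tr(E_tP_t^{-1}E_t^\top),\\
\eta_t=g_t+\frac{w_t\|e_t\|^2}{\gamma\theta},\qquad M_0=\frac{13\Lambda}{a\theta}.
\end{gather*}
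Note that $r_t=e_t+d_t$. With either tuning, $M_0\le M$ once $C$ is large enough in terms of $c_*$. Let $N=1+T^{1/(k-1)}$. Let $t_0$ be the first time with $\epsilon/N<\|d_t\|<NR$, and set $t_0=T$ if there is none.

\begin{lemma}\label{lem:pass}
Fix a constant $C_1\ge4$, set $\lambda=C_1L$, and let $c_*$ be small enough in terms of $C_1$. Consider either case of Theorem \ref{thm:main}, with $T\ge L$ in case (b). Suppose that $\Theta_0$, $R$, and $\epsilon$ are deterministic and $\|\Theta_0-\bar\Theta\|_F\le R/2$. Then the property
\begin{equation}\label{eq:good}
\Phi_t+a\sum_{i<t}w_i\|e_i\|^2\le1\quad\text{for all }t\le T
\end{equation}
fails with probability at most $\exp(-\lambda/4)\,\bP(t_0<T)$. Whenever \eqref{eq:good} holds, $\sum_t\eta_t\le M_0$.
\end{lemma}

\paragraph*{Step 1} We show that, on an $(M,\kappa)$-exciting trajectory, a pass that satisfies \eqref{eq:good} ends with $\|E_T\|_F\le\kappa\epsilon$.

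At a clean active time, $r_t=e_t$, and thus $\eta_t=g_t^{1-2/k}\ge1$. Hence at most $M$ clean times are active. Let $v$ be a unit top eigenvector of $P_T$. By excitation, some inactive time $t$ satisfies $|\ip v{\phi_t}|\ge1/\kappa$. Since $P_T\preceq P_t$,
\[ \|P_T\|/\kappa^2\le\phi_t^\top P_T\phi_t\le\epsilon^2. \]
Therefore $\|E_T\|_F^2\le\|P_T\|\Phi_T\le\kappa^2\epsilon^2$.

\paragraph*{Step 2} Suppose that the trajectory is $(M,\kappa)$-exciting and that \eqref{eq:good} holds for every pass launched while
\begin{equation}\label{eq:inv}
\|\Theta-\bar\Theta\|_F\le\rho.
\end{equation}
We show that Algorithm 2 returns $\bar\Theta$.

Inequality \eqref{eq:inv} holds initially. If it holds at the start of a round, then $J$ contains all clean times. Excitation gives $\sum_{t\text{ clean}}\phi_t\phi_t^\top\succeq\kappa^{-2}I$, so $\|\Theta_J-\bar\Theta\|_F\le\kappa\vartheta$. Thus, an output in line 1 is correct, and line 2 preserves \eqref{eq:inv}. Line 3 preserves it by Step 1, because $\kappa\epsilon=\rho/2$.

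Consider a round that does not stop, and let $\ell=\max_{t\in J}\|d_t\|$. Then $\ell\le2\rho$ at the start of the round. Comparing $\Theta_J$ with $\bar\Theta$ gives $0<\vartheta\le\sqrt T\ell$. Line 2 never increases $\rho$, and after it we have $\rho<2\kappa\vartheta\le2\kappa\sqrt T\ell$. After $\lceil\log_2(4\kappa\sqrt T)\rceil$ halvings, $2\rho<\ell$. By then, the set $\{t:0<\|d_t\|\le2\rho\}$ has lost an element. This can happen at most $T$ times, so the algorithm stops within the allowed number of rounds. Each round costs $O(Tq^2)$ operations, with $P_t$ updated by the rank-one inversion formula.

\paragraph*{Step 3} It remains to bound the probability that a pass launched under \eqref{eq:inv} violates \eqref{eq:good}. Lemma \ref{lem:pass} does not apply directly, because $\Theta$ and $\rho$ depend on the whole trajectory.

Fix $j\in\mathbb Z$, and consider passes with $\rho=2^j$ and the associated values of $R$, $\epsilon$, and $t_0=t_0(j)$. Let $\mu_j$ be the uniform law on the cube with center $\bar\Theta$ and half-side $(nq+1)\rho$. Every point of this cube is within Frobenius distance $R/2$ of $\bar\Theta$. Let $\mathcal B_j$ be the random set of starting points in the cube for which \eqref{eq:good} fails. By Lemma \ref{lem:pass} and Fubini's theorem,
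\[ \bE\mu_j(\mathcal B_j)\le\exp(-\lambda/4)\,\bP(t_0(j)<T). \]

Now condition on the trajectory and on the earlier rounds. If \eqref{eq:inv} holds with $\rho=2^j$, then $\Theta+U$ is uniform on a subcube of half-side $nq\rho$. Its density with respect to $\mu_j$ is at most $(1+1/(nq))^{nq}<3$. Thus, it falls in $\mathcal B_j$ with conditional probability at most $3\mu_j(\mathcal B_j)$. Each $j$ is used at most once, because $\rho$ strictly decreases. The probability in question is therefore at most
\[ 3\sum_{j\in\mathbb Z}\bE\mu_j(\mathcal B_j)\le3\exp(-\lambda/4)\,\bE\big|\{j:t_0(j)<T\}\big|. \]
A given $d_t$ satisfies $\epsilon/N<\|d_t\|<NR$ for at most $1+\log_2(N^2R/\epsilon)\le CT\Lambda$ values of $j$. The last bound is thus at most $CT^2\Lambda\,(\delta/(T\Lambda))^{C_1/4}$. This is at most $\delta$ for a large enough constant $C_1$, which completes the proof.

\subsubsection{Proof of Proposition \ref{prop:noise}}

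By Lemma \ref{lem:pass}, \eqref{eq:good} holds with probability at least $1-\delta$. On this event, the set $\mathcal E=\{i:\eta_i\ge1/4\}$ has at most $4M_0$ elements. At an active time $i\notin\mathcal E$,
\[ 1=g_i+\frac{w_i\|r_i\|^2}{\gamma\theta}\le2\eta_i+\frac{2w_i\|d_i\|^2}{\gamma\theta}, \]
so $\|d_i\|^{-2}\le4w_i/(\gamma\theta)$. Since $a\sum_{i<t}w_i\|E_t\phi_i\|^2\le\Phi_t\le1$, these times contribute at most $4/(a\gamma\theta)\le M_0$ to the sum. At an inactive time $i<t$, we have $\|E_t\phi_i\|^2\le\Phi_t\,\phi_i^\top P_t\phi_i\le\epsilon^2$. These times contribute at most $1$ in total.

\subsubsection{Proof of Theorem \ref{thm:aut}}

We show that few regressors lie near any one hyperplane. It then does not matter which of them the attacker leaves clean.

\begin{lemma}\label{lem:net}
Let $\kappa\ge3$, let $h\ge1$ be an integer, and let $\mathcal G_t\in\calF_t$ be events. Suppose that, for every unit vector $v$ and every $t\ge h$,
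\[ \bP\big(\mathcal G_t,\ |\ip v{\phi_t}|\le2/\kappa\,\big|\,\calF_{t-h}\big)\le\kappa^{-1/4}/T. \]
Then, with probability at least $1-\delta$, for every unit vector $v$, at most $h[8q+1+4\log(h/\delta)/\log\kappa]$ times satisfy both $\mathcal G_t$ and $|\ip v{\phi_t}|<1/\kappa$.
\end{lemma}

Take $h=1$ and $\mathcal G_t=\{0<\|x_t\|\le K\|\bar d_{t-1}\|\}$, with $\mathcal G_0$ empty. Condition on $\calF_{t-1}$ and on $\ell=\|\bar d_{t-1}\|>0$. The event in the lemma implies
\[ |\ip v{\bar Ax_{t-1}}+\ell\ip v{f_{t-1}}|\le2K\ell/\kappa. \]
By Lemma \ref{lem:facts}(i), this has probability at most $4K\sqrt n/\kappa=\kappa^{-1/2}/T$. Hence, with probability at least $1-\delta$, every unit vector $v$ satisfies $|\ip v{\phi_t}|\ge1/\kappa$ at all but $C(n+\log(1/\delta))$ informative times. Since $\Lambda\le CnH$, the value of $M$ in Theorem \ref{thm:main}(a) is at most $CH[n+\log(TH/\delta)]$. The assumed number of informative times therefore makes the trajectory $(M,\kappa)$-exciting, and Theorem \ref{thm:main} applies.

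\subsubsection{Proof of Corollary \ref{cor:bern}}

The attacks are martingale differences with $\bE\|\bar d_t\|^2\le\sigma^2$, so $\bE\|x_t\|^2\le\sigma^2\Gamma$. By Markov's inequality, $\max_{t<T}\|x_t\|^2\le\sigma^2\Gamma T/\delta$ with probability at least $1-\delta$.

Sub-Gaussianity gives $\bE[\ell_t^4\mid\calF_t]\le16\sigma^4$. By the Paley--Zygmund inequality, an attack satisfies $\ell_t^2\ge c_0^2\sigma^2/2$ with conditional probability at least $c_0^4/64$. Each of the $\lfloor T/2\rfloor$ disjoint pairs $(t-1,t)$ with $t$ odd thus consists of such an attack followed by a clean time with conditional probability at least $c_0^4p(1-p)/64$. By Chernoff's bound, at least $cc_0^4p(1-p)T$ pairs do so with probability at least $1-\delta$. The state is almost surely nonzero after a nonzero attack. On the two events above, the second time of each such pair is therefore informative. Now apply Theorem \ref{thm:aut}.

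\subsubsection{Proof of Proposition \ref{prop:lower}}

(a) Let the first row of $\bar A$ be $(0,b^\top)$, with $b$ uniform in the ball of radius $1/2$ in $\bR^{n-1}$, and let the other rows be zero. Write $d_t'$ for the last $n-1$ coordinates of $\bar d_t$. Reveal the attack times and all $d_t'$, which are independent of $b$. The remaining data are the numbers $\ip b{d'_{t-1}}$, observed exactly at clean times $t$ and with independent Gaussian errors at attack times.

Suppose that fewer than $n-1$ clean times directly follow an attack. Then some $v\ne0$ is orthogonal to $d'_{t-1}$ for all clean $t\ge1$. Along each line $b+sv$, the conditional laws of the data are mutually absolutely continuous. The events on which the estimator outputs different points of the line are disjoint, so only countably many of them have positive probability. By Fubini's theorem, the conditional success probability, averaged over $b$, is zero. The expected number of clean times that directly follow an attack is at most $p(1-p)T$. Markov's inequality now bounds the average success probability by $p(1-p)T/(n-1)$.

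(b) Here $x_t=\bar d_{t-1}$. Let $S=\sum_{t=1}^{T-1}\bar d_t\bar d_{t-1}^\top$. If $0$ is a minimizer, the subgradient condition gives $S=\sum_{t\text{ clean}}v_tx_t^\top$ for some vectors with $\|v_t\|\le1$. This implies
\begin{equation}\label{eq:kkt}
\|S\|_F^2\le N_c\|X_c\|^2,
\end{equation}
where $N_c$ is the number of clean times and $X_c$ has the corresponding states as columns.

The increments of $S$ are conditionally symmetric and have norm at most one. Hence $\bE\|S\|_F^2=p^2(T-1)\ge T/4$. Adding an increment to a partial sum $S'$ raises the fourth moment by at most $6\bE\|S'\|_F^2+1$, so $\bE\|S\|_F^4\le3T^2$. The Paley--Zygmund inequality gives $\bP(\|S\|_F^2\ge T/8)\ge1/192$.

Given the attack times, the nonzero columns of $X_c$ are independent and uniform on the sphere. By Lemma \ref{lem:facts}(ii),
\[ \bE\big[N_c\|X_c\|^2\big]\le C\big[(1-p)T+(1-p)^2T^2/n\big]\le2CcT. \]
For small $c$, the right side of \eqref{eq:kkt} reaches $T/8$ with probability at most $1/400$. Thus \eqref{eq:kkt} fails with probability at least $1/192-1/400>1/400$.

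\subsubsection{Proof of Theorem \ref{thm:input}}

We use two estimates, valid for every real $x$. First, if $Z\sim N(0,\sigma^2)$, then
\[ \bE|x+Z|^{-1/2}\le\bE|Z|^{-1/2}\le2\sigma^{-1/2}. \]
Second, if $Z$ is a mixture of uniform laws on centered intervals, possibly degenerate, then
\[ \bE|x+Z|^{-1/2}\le2|x|^{-1/2}. \]
Indeed, for $x=1$ and the interval $[-b,b]$, the expectation equals $(\sqrt{1+b}-\sqrt{1-b})/b$ if $0<b\le1$ and $(\sqrt{b+1}+\sqrt{b-1})/b$ if $b\ge1$. Both are at most $2$. The second estimate applies to centered Gaussian variables. By Lemma \ref{lem:facts}(i), it also applies to each linear functional of $\bar d_t$ given $\calF_t$.

Fix a unit vector $v=(v_x,v_u)$, and let $v'=v_x+F^\top v_u$. For $t\ge\nu+1$,
\begin{multline*}
\ip v{z_t}=\ip{v'}{A_F^\nu x_{t-\nu}}+\ip{v_u}{\omega_t}\\
+\sum_{j<\nu}\Big[\ip{v'}{A_F^j\bar B\omega_{t-1-j}}+\ip{v'}{A_F^j\bar d_{t-1-j}}\Big].
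\end{multline*}
Since $1\le\|v'\|+(1+\|F\|)\|v_u\|$, condition \eqref{eq:ctrl} shows that the variances of the $\nu+1$ Gaussian terms sum to at least $\xi^2\chi^2/(2+\|F\|)^2$. One of them therefore has standard deviation at least
\[ \sigma_0=\frac{\xi\chi}{(2+\|F\|)\sqrt{\nu+1}}. \]
Add the terms in chronological order. Apply the first estimate to this Gaussian term and the second estimate to the at most $2\nu$ later terms. We obtain
\[ \bE\big[|\ip v{z_t}|^{-1/2}\,\big|\,\calF_{t-\nu-1}\big]\le2\cdot4^\nu\sigma_0^{-1/2}. \]

Take $\mathcal G_t=\{0<\|z_t\|\le K\xi\}$ and $h=\nu+1$. By Markov's inequality, the conditional probability in Lemma \ref{lem:net} is at most
\[ 2\cdot4^\nu\Big(\frac{2K\xi}{\kappa\sigma_0}\Big)^{1/2}=\frac{(\kappa_0/\kappa)^{1/2}}T=\frac{\kappa^{-1/4}}T. \]
As $\log\kappa\ge h$, the lemma leaves at most $C(\nu q+\log(1/\delta))$ exceptional times for each $v$. Finally, $z_t\ne0$ almost surely, $\nu\le H$, and $\Lambda\le CqH$. The assumed number of clean times thus implies the excitation required by Theorem \ref{thm:main}(a).

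\subsubsection{Proof of Corollary \ref{cor:beta}}

The event in \eqref{eq:rate} belongs to $\calF_{t+1}$. For a fixed $v$, Chernoff's bound over the odd times shows that it occurs more than $\pi T/8$ times with probability at least $1-\exp(-\pi T/32)$. Taking a union bound over a $1/\kappa$-net, we find that the trajectory is $(\pi T/8,\kappa)$-exciting with probability at least
\begin{equation}\label{eq:exc}
1-(3\kappa)^q\exp(-\pi T/32).
\end{equation}
The assumed horizon makes \eqref{eq:exc} at least $1-\delta$. It also gives $\pi T/8\ge M$, so Theorem \ref{thm:main}(b) applies.

\subsubsection{Proof of Theorem \ref{thm:lower}}

Let $R=4\sqrt T$, and let $r_0\le R$ be a large constant depending on $k$ and $\beta$. Define
\[ W(x,y)=\max\{|y|,r_0\}^{k-2}\exp\big(-\sqrt{x^2+y^2}/R\big). \]
Draw $(i,j)\in\mathbb Z^2$ with probability proportional to $W(i,j)$. Independently, draw $g$ uniformly from the unit sphere of $\bR^{n-1}$. The attack is $(i,|j|g)$. Since $1<k<2$, the sum of $W$ over $\mathbb Z^2$ has order $R^k$. Hence the clean probability has order $T^{-k/2}$, while $\bP(i=0)=O(1/R)$ and $\bP(j=0)=O(R^{1-k})$.

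\paragraph*{Step 1} We verify \eqref{eq:beta}. Condition on $0<i^2+j^2\le r^2$, and let $\beta_r$ be the conditional mean of $i^2/(i^2+j^2)$. By symmetry, the direction has mean zero and a diagonal covariance, with entries $\beta_r$ and $(1-\beta_r)/(n-1)$. We have $W(i,j)\ge W(j,i)$ when $|i|\ge|j|$, so $\beta_r\ge1/2$. It therefore suffices to prove that $\beta_r\le\beta$. For $r\le r_0$, the weights are symmetric in $i$ and $j$, and $\beta_r=1/2$.

For $r>r_0$, we compare sums with integrals. Let $\varphi$ be the polar angle. Under the weight $|\sin\varphi|^{k-2}$, the mean of $\cos^2\varphi$ is $1/k$, by the beta integral. On each circle centered at the origin, $W$ equals this weight times a nondecreasing function of $|\sin\varphi|$. Such a factor can only lower the mean of $\cos^2\varphi$. Consequently, the $W$-weighted mean of $\cos^2\varphi$ over every centered disc is at most $1/k$.

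Let $\mathcal M(r)$ be the integral of $W$ over the disc of radius $r$. In the rest of this step, $o(1)$ refers to $r_0\to\infty$, uniformly in $r,R\ge r_0$. Since $W$ is nonincreasing along rays, $\mathcal M(r)/r^2$ is nonincreasing, and thus $\mathcal M(r\pm1)=(1+o(1))\mathcal M(r)$. The function $\log W$ is $(2/r_0)$-Lipschitz, so $W(i,j)$ is $1+o(1)$ times the integral of $W$ over the unit square centered at $(i,j)$. The squares of the lattice points in the disc of radius $r$ cover the disc of radius $r-1$ and lie in the disc of radius $r+1$.

The lattice points of norm at most $\sqrt{r_0}$, including the origin, have total weight $O(r_0)W(0,0)$. This is negligible, because $\mathcal M(r)\ge cr_0^2W(0,0)$. On each remaining square, $\cos^2\varphi$ varies by $o(1)$. It follows that $\beta_r\le1/k+o(1)$, which is less than $\beta$ for large $r_0$.

\paragraph*{Step 2} We verify the excitation. Let $b\in\{0,1\}$ be the first entry of $\bar B$. For a unit vector $v=(v_1,v',v_u)$ and $t\ge1$,
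\[ \ip v{z_t}=(bv_1+v_u)+v_1i+|j|\ip{v'}g, \]
where $(i,|j|g)=\bar d_{t-1}$. Given their magnitudes, the last two terms have independent symmetric signs. With probability at least $1/4$, no cancellation therefore occurs among the three terms. With probability tending to one, $i$ and $j$ are nonzero. By the Paley--Zygmund inequality, $|\ip{v'}g|\ge\|v'\|/(2\sqrt n)$ with probability at least $1/12$. Moreover, $|bv_1+v_u|+|v_1|+\|v'\|\ge1/2$. Thus $|\ip v{z_t}|\ge1/(4\sqrt n)$ with probability at least $1/50$ for large $T$.

We also have $\|z_t\|\le T/(8\sqrt n)$ with probability tending to one. As $\bar d_t$ is independent of the past, \eqref{eq:rate} holds with $\kappa=T$ and $\pi=cT^{-k/2}$. The probability \eqref{eq:exc} tends to one because $k<2$.

\paragraph*{Step 3} Under either system, $x_1,\dots,x_T$ are independent copies of $\bar B+(i,|j|g)$. Shifting $i$ by one changes $\log W$ by at most $1/R$. The Kullback--Leibler divergence per observation is therefore at most $R^{-1}(\exp(1/R)-1)\le2/R^2$. By Pinsker's inequality, the total variation distance between the two trajectory laws is at most $\sqrt T/R=1/4$. Hence the two error probabilities of any estimator sum to at least $3/4$.

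\subsection{Proofs for Results in Appendix}

\subsubsection{Proof of Lemma \ref{lem:pass}}

The assumptions on the attacks enter only through the following estimates.

\begin{lemma}\label{lem:step}
Let $e\in\bR^n$ be nonzero, let $h>0$, and let $r=e+d$ for a random vector $d$.
\begin{enumerate}
\item[(a)] Suppose that $n\ge4$ and that the law of $d$ is orthogonally invariant. Set
\[ Y=\frac{\|e\|^2/2-2\ip re}{h^2+\|r\|^2}. \]
There is a universal $c_1>0$ such that $\bE\exp(\tau Y)\le1$ whenever $0\le\tau\le c_1n\min\{1,h^2/\|e\|^2\}$.
\item[(b)] Suppose that the law of $d$ satisfies \eqref{eq:beta}, $k\in(1,2]$, and $k\beta<1$. Set $g(x)=(1+\|x\|^2/h^2)^{-k/2}$. There is $\gamma_0\ge1$, depending only on $k$ and $\beta$, such that $h^2\ge\gamma_0\|e\|^2$ implies
\[ \bE\big[g(r)\big((1-k\beta)\|e\|^2-2\ip re\big)\big]\le0. \]
\end{enumerate}
\end{lemma}

We have $\theta\le c_*$ under \eqref{eq:tuneI} and $\theta\le c_*/L$ under \eqref{eq:tuneII}. In both cases, we may therefore assume that $24\theta(1+\gamma)\le1$. Also, $a\le1/3$ and $1/\gamma\le\Lambda$.

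\paragraph*{Step 1} We bound $G=\sum_tg_t$ deterministically. Time $t$ multiplies $\det P_t^{-1}$ by $1+a\theta g_t\ge\exp(a\theta g_t/2)$. Since $w_t\le\theta g_t/\epsilon^2$, we also have
\[ \tr(R^2P_T^{-1})\le q+a\theta GR^2/\epsilon^2. \]
Put $y=a\theta G/q$. The inequality between the arithmetic and geometric means of the eigenvalues gives
\[ y/2\le\log(1+yR^2/\epsilon^2)\le2\log(R/\epsilon)+\log(1+y). \]
Using $\log(1+y)\le1+y/4$ and $\log(R/\epsilon)\ge1$, we obtain
\begin{equation}\label{eq:G}
G\le12\Lambda/(a\theta).
\end{equation}
If \eqref{eq:good} holds, then $\sum_t\eta_t\le G+1/(a\gamma\theta)\le M_0$. This proves the last claim of the lemma.

\paragraph*{Step 2} We bound the change in the potential. Define
\[ X_t=w_t\big(3a\|e_t\|^2-2\ip{r_t}{e_t}\big),\qquad Q_t=\gamma\theta^2g_t^{2-2/k}. \]
Expanding the updates yields
\begin{multline*}
\Phi_{t+1}=\Phi_t-2w_t\ip{r_t}{e_t}+w_t^2s_t^2\|r_t\|^2\\
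+aw_t\|e_t-w_ts_t^2r_t\|^2.
\end{multline*}
At an active time, $\|r_t\|/s_t\le\sqrt\gamma\,g_t^{-1/k}$, so $w_t^2s_t^2\|r_t\|^2\le Q_t$. Since $2aw_ts_t^2\le1$, the last term is at most $2aw_t\|e_t\|^2+Q_t$. Therefore
\begin{equation}\label{eq:pot}
\Phi_{t+1}-\Phi_t+aw_t\|e_t\|^2\le X_t+2Q_t.
\end{equation}

Set $\mu=0$ under \eqref{eq:tuneI} and $\mu=9\lambda$ under \eqref{eq:tuneII}. By H\"older's inequality,
\[ \sum_tQ_t\le\gamma\theta^2T^{2/k-1}G^{2-2/k}. \]
By \eqref{eq:G}, this is at most $72\theta$ in the first case and $Cc_*^{2/k}/L$ in the second. For small $c_*$, both cases give
\begin{equation}\label{eq:Q}
(\mu+2)\sum_tQ_t\le1/4.
\end{equation}

\paragraph*{Step 3} Let $t_1$ be the first time at which the inequality in \eqref{eq:good} fails, with $t_1=\infty$ if there is none. Then $\{t<t_1\}\in\calF_t$. Put $Z_t=(X_t-\mu Q_t)\one\{t<t_1\}$. We claim that
\begin{equation}\label{eq:super}
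\bE[\exp(\lambda Z_t)\mid\calF_t]\le1.
\end{equation}
Only active times $t<t_1$ need to be considered. At such a time, $\|e_t\|^2\le\Phi_ts_t^2\le s_t^2$, and hence
\begin{equation}\label{eq:X}
|X_t|\le\theta g_t(1+2\|r_t\|/s_t).
\end{equation}
If $e_t=0$, then $Z_t\le0$. Otherwise, we use Lemma \ref{lem:step} with $h^2=\gamma s_t^2\ge\gamma\|e_t\|^2$.

Under \eqref{eq:tuneI}, $X_t=\gamma\theta Y$ and $\lambda\gamma\theta\le C_1c_*n\gamma$. Since $\gamma\le1$, part (a) gives \eqref{eq:super} when $C_1c_*\le c_1$.

Under \eqref{eq:tuneII}, part (b) gives $\bE[X_t\mid\calF_t]\le0$. By \eqref{eq:X}, $|X_t|\le3\theta\sqrt\gamma\,g_t^{1-1/k}$. Thus $X_t^2\le9Q_t$, and $\lambda|X_t|\le1/2$ for small $c_*$. The inequality $\exp(x-x^2)\le1+x$, valid for $x\ge-1/2$, shows that $\exp(\lambda Z_t)\le1+\lambda X_t$. This proves \eqref{eq:super}.

\paragraph*{Step 4} The times up to $t_0$ are handled deterministically. Consider an active time $t<t_1$. By \eqref{eq:X}, we always have $X_t\le\theta(1+2\sqrt\gamma)\le1/8$. If $\|d_t\|\le\epsilon/N$, then
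\[ X_t\le2w_t\|d_t\|\|e_t\|\le2\theta/N\le1/(8T). \]
If $\|d_t\|\ge NR$, then $\|r_t\|/s_t\ge N-1\ge1$, because $\|e_t\|\le s_t\le R$. Using $g_t\le\gamma^{k/2}(\|r_t\|/s_t)^{-k}$ in \eqref{eq:X}, we obtain
\[ X_t\le3\theta\gamma^{k/2}(N-1)^{1-k}\le1/(8T). \]
Consequently, $\sum_{t\le t_0}Z_t\le1/4$, where all sums range over $t<T$.

Suppose that \eqref{eq:good} fails. Since $\Phi_0\le1/4$, summing \eqref{eq:pot} over $t<t_1$ and using \eqref{eq:Q} gives $\sum_tZ_t>1/2$. It follows that $t_0<T$ and $\sum_{t>t_0}Z_t>1/4$. For each $j<T$, the event $\{t_0=j\}$ belongs to $\calF_{j+1}$. By \eqref{eq:super} and Markov's inequality,
\[ \bP\Big(t_0=j,\ \sum_{t>j}Z_t>1/4\Big)\le\exp(-\lambda/4)\,\bP(t_0=j). \]
Summing over $j$ completes the proof.

\subsubsection{Proof of Lemma \ref{lem:net}}

Fix a $1/\kappa$-net with at most $(3\kappa)^q\le\kappa^{2q}$ points. Fix a net point and a residue class modulo $h$. By successive conditioning, the event in the hypothesis occurs at $j$ given times $t\ge h$ of this class with probability at most $(\kappa^{-1/4}/T)^j$. It thus occurs at $j$ or more such times with probability at most $\kappa^{-j/4}$.

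Take $j=\lceil8q+4\log(h/\delta)/\log\kappa\rceil$. The union bound over the net and the classes is at most $\delta$. Outside this event, each net point has at most $h(j-1)+h=hj$ exceptional times, including the times $t<h$. Finally, if a unit vector $v$ satisfies $|\ip v{\phi_t}|<1/\kappa$, then its nearest net point $v_0$ satisfies $|\ip{v_0}{\phi_t}|\le2/\kappa$.

\subsubsection{Proof of Lemma \ref{lem:step}}

(a) By scaling and by conditioning on the length, we may assume that $\|e\|=1$ and $d=\ell f$, where $\ell\ge0$ is fixed and $f$ is uniform. Let $u=\ip fe$, $D=h^2+1+\ell^2$, and $D'=D-3/2$. Then
\[ Y=\frac{-3/2-2\ell u}{D+2\ell u}=\frac{D'}{D+2\ell u}-1. \]
If $D'\le0$, then $Y<0$ and there is nothing to prove. Assume that $D'>0$. For $\Psi(x)=(h^2+\|x\|^2)^{-1}$ and $j\in\{1,2\}$,
\[ \Delta(\Psi^j)=-2j\,\Psi^{j+2}\big[nh^2+(n-2j-2)\|x\|^2\big]. \]
Moreover, $(D+2\ell u)^{-1}=\Psi(\ell e+f)$. Lemma \ref{lem:facts}(iii) therefore gives
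\begin{align}
\bE Y&\le\frac{D'}{h^2+\ell^2}-1\le-\frac1{2D}&&(n\ge4),\label{eq:m1}\\
\bE(Y+1)^2&\le1&&(n\ge6).\label{eq:m2}
\end{align}

\paragraph*{Case 1} Suppose that $h\ge1$ or $\ell\ge2$. Then $D+2\ell u\ge h^2+(\ell-1)^2\ge D/5$, so $Y$ is a $(50/\sqrt D)$-Lipschitz function of $u$. Let $u'$ be an independent copy of $u$. By Jensen's inequality, symmetry, and Lemma \ref{lem:facts}(i),
\begin{align*}
\bE\exp(\tau(Y-\bE Y))&\le\bE\cosh\big(50\tau(u-u')/\sqrt D\big)\\
&\le\exp\big(2500\tau^2/(nD)\big).
\end{align*}
Together with \eqref{eq:m1}, this proves the claim if $c_1\le1/5000$.

\paragraph*{Case 2} Suppose that $h<1$ and $\ell<2$. Then $D<6$ and $-1\le Y\le5/h^2$. Hence $|\tau Y|\le5c_1n$. By \eqref{eq:m1}, $\bE Y\le-1/12$ and $\bE|Y|\le2$.

If $n\le500$, choose $c_1$ so that $2500c_1\le1/24$. Since $\exp(x)\le1+x+|x|/24$ for $|x|\le1/24$, we obtain
\[ \bE\exp(\tau Y)\le1-\tau/12+\tau/12=1. \]

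If $n>500$, let $\mathcal B=\{u<-1/4\}$. By Lemma \ref{lem:facts}(i), $\bP(\mathcal B)\le\exp(-n/32)\le1/2$. Outside $\mathcal B$, we have $Y\le-1/20$, and thus
\[ \bE[(\exp(\tau Y)-1)\one_{\mathcal B^c}]\le-\frac\tau{40}\exp(-c_1n). \]
On $\mathcal B$, use $\exp(\tau Y)-1\le\tau(Y+1)\exp(5c_1n)$. The Cauchy--Schwarz inequality and \eqref{eq:m2} give
\[ \bE[(\exp(\tau Y)-1)\one_{\mathcal B}]\le\tau\exp(5c_1n-n/64). \]
The sum of the two bounds is nonpositive, because $6c_1\le1/128$ and $\exp(-n/128)<1/40$.

(b) Let $\psi(x)=g(x)x$, which is bounded since $k>1$. We have $\|\nabla\log g\|\le1/h$ and
\[ \nabla\psi(x)=g(x)\Big(I-\frac{k\,xx^\top}{h^2+\|x\|^2}\Big),\qquad\|\nabla^2\psi(x)\|\le\frac{Cg(x)}h. \]
On the segment from $d$ to $d+e$, the function $g$ is thus at most $\exp(\gamma_0^{-1/2})g(d)$. Let $f=d/\|d\|$, with $f=0$ if $d=0$. Taylor's theorem yields
\begin{multline*}
\ip{\psi(r)}e\ge\ip{\psi(d)}e\\
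+g(d)\big[\|e\|^2-k\ip fe^2-C\gamma_0^{-1/2}\|e\|^2\big].
\end{multline*}
The first condition in \eqref{eq:beta} says that $\bE[f\mid\|d\|]=0$, so $\bE\psi(d)=0$. The function $g$ is radial and decreases to zero, so it is a mixture of indicators of centered balls. The second condition in \eqref{eq:beta} therefore gives $\bE[g(d)\ip fe^2]\le\beta\|e\|^2\,\bE g(d)$. The expectation in part (b) is consequently at most
\[ \|e\|^2\,\bE g(d)\Big[(1-k\beta)\big(\exp(\gamma_0^{-1/2})-2\big)+2C\gamma_0^{-1/2}\Big], \]
which is nonpositive for large $\gamma_0$.

\end{document}
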